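# The Noise Floor of Archive Homology: Holes in the Planar Eden Model Have Logarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistent homology of an agent's archive of visited states has been proposed as an exploration signal, with long bars read as structure in the environment. An archive also grows holes in an empty world, and their size was unknown even for the simplest explorer. We find its order for Go-Explore with uniform selection and one-step rollouts on the obstacle-free lattice $\mathbb Z^2$, whose archive is the Eden growth model. Almost surely, for all large $n$, the longest $H_1$ bar after $n$ iterations has length $\Theta(\log n)$, every hole has diameter $O(\log n)$, and the largest hole has area $\Theta(\log^2 n)$. For an Eden cluster of radius $t$, that area was previously known to lie between $c\log t$ and $Ct\log t$, and to be polylogarithmic only under an unproved curvature assumption on the limit shape. We need no such assumption. The main step shows, with a polynomial rate, that the limit shape has no nearly flat side running between two near-corners.

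## 1 Introduction

Go-Explore (Ecoffet et al., 2021) made the archive of visited states the central object of hard exploration: the agent selects an archived cell, returns to it, and acts at random from there. TopoExplore (Carlson, 2026) reads the geometry of that archive. It treats each hole as evidence of an enclosed region, and gives the hole a selection bonus proportional to its persistence, which on a grid is its inradius.

Reading persistence as evidence requires knowing how much of it arises by chance. Carlson calibrates a threshold empirically, from Go-Explore logs and from lattices whose cells are visited independently. The second null is easy to analyse. An empty disc of radius $r$ has probability $e^{-\Theta(r^2)}$, so among $n$ cells the largest inradius has order $\sqrt{\log n}$. An archive is far from independent, however. Two parts of its front can run ahead and meet, closing off whatever lay between them.

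For the plainest Go-Explore, the size of these accidental holes is a question in probability. With uniform selection and one-step rollouts, the archive is the Eden model, that is, the ball of first-passage percolation with exponential weights. The best unconditional bound allowed a hole whose area exceeds the radius of the whole cluster (Damron et al., 2024). We determine the true order.

**Primary contributions.** All three concern this explorer on the obstacle-free planar lattice.

1. **The order of the noise floor.** The largest accidental hole has inradius and diameter $\Theta(\log n)$ and area $\Theta(\log^2 n)$ (Theorem 3). A threshold $C\log n$ eventually rejects every accidental class. A threshold of order $\sqrt{\log n}$, calibrated on independent cells, eventually fails at every iteration.
2. **The archive is star-shaped up to a logarithm.** Arrival times increase linearly along every ray from the start, up to a logarithmic additive error (Theorem 2). This bounds every bar, including those born only after thickening.
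3. **A substitute for curvature.** The limit shape has no side between two corners, and this remains true when "side" and "corner" hold only up to a polynomially small error (Theorem 1).

## 2 Background and Related Work

**Archives and their homology.** For a finite $A\subset\mathbb Z^2$, let $\mathcal K(A)$ be the union of the closed unit squares centred on its cells. A *hole* is a finite nearest-neighbour component of $\mathbb Z^2\setminus A$. The holes index a basis of $H_1(\mathcal K(A))$, and thickening $\mathcal K(A)$ produces a barcode. For independent samples, the most persistent accidental cycles are studied by Bobrowski, Kahle and Skraba (2017) and by Bobrowski and Skraba (2026).

**Holes in the Eden model.** Manin, Roldán and Schweinhart (2023) studied the Betti numbers of Eden clusters. The closest work to ours is Damron, Gold, Lam and Shen (2024). For a broad class of weights, they prove that the largest hole of the planar ball at time $t$ has area between $c\log t$ and $Ct\log t$. They improve the upper bound to $(\log t)^C$ assuming that the limit shape is uniformly curved. For exponential weights, we remove the assumption and sharpen both bounds until they match.

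**The limit shape.** Curvature keeps geodesics straight (Newman, 1995), which is why it bears on holes. Dembin, Elboim and Peled (2024) show that the limit shape has many extreme points when the weights are nearly constant. OpenAI (2026) proves that the planar exponential limit shape is strictly convex and $C^1$. That theorem implies the exact case of our Theorem 1. Its statement gives no rate, and a rate is what we need. We do not use it.

**Tools.** We use the fluctuation bounds of Talagrand (1995) and Alexander (1997), and adapt four known devices:

- exchanging the ends of crossing planar paths (Alm and Wierman, 1999);
- bounding a variance from below by summing local contributions (Newman and Piza, 1995);
- rescaling the weights in a thin region at bounded cost (Chatterjee, 2019; Dembin et al., 2024);
- creating holes by local events at the front (Manin et al., 2023; Damron et al., 2024).

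## 3 Method

**Setup.** The world is $\mathbb Z^2$ with no obstacles, and $A_0=\{0\}$. Each iteration selects a uniform cell of the archive, takes one uniform action, and archives the cell reached. This is Go-Explore with a constant cell score and rollout length one. In continuous time the archive is the first-passage ball $B(t)$, and $n$ iterations correspond to $t\asymp n^{1/3}$.

### 3.1 Holes and the turning of geodesics

A large hole forces geodesics from the origin to reach one place from opposite directions. We therefore follow a geodesic backwards from its endpoint, through about $\log\log t$ length scales between $\log t$ and $t$. Concentration shows that its directions at consecutive scales lie on a nearly flat arc of the limit shape. If the shape were close to a polygon, the direction could advance by one side per scale and eventually reverse. Strict convexity without a rate rules this out only over a bounded number of scales.

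### 3.2 Excluding sides between corners

Geodesics aimed at a corner stay in thin strips. Other geodesics must cross them, and exchanging ends at the crossings shows that travel between two corner directions joined by a side is almost free of overhead. A traveller could then collect any rare shortcut in a large region. Such shortcuts exist, and collecting them would make the variance of the passage time too large.

**What is guaranteed.** Precise statements and proofs are in Appendix A.

**Theorem 1** (No side between two corners, informal). *If an arc of the planar Eden limit shape is flat up to a small error $\varepsilon$, then its length, or the corner at one of its two ends, is smaller than a fixed power of $\varepsilon$.*

**Theorem 2** (Radial growth, informal). *With high probability, within distance $N$ of the start, arrival times increase at a linear rate along every ray, up to an additive error $O(\log N)$.*

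**Theorem 3** (The noise floor, informal). *For the explorer above, almost surely for all large $n$, all holes of $A_n$ have diameter $O(\log n)$ and all $H_1$ bars have length $O(\log n)$. Some hole contains a square of side $\Omega(\log n)$.*

## 4 Conclusion

For the simplest archive explorer in the empty plane, chance alone produces persistence of order $\log n$ and no more. A longer bar is therefore evidence against an empty world. The order exceeds that for independent cells because a fast loop of length $r$ costs only $e^{-O(r)}$ in probability and encloses an area of order $r^2$. Longer rollouts, count-based scores and higher dimensions remain open.

## A Theory

### A.1 The model

**First-passage percolation.** Give the edges of $\mathbb Z^2$ independent exponential weights of mean one. Let $T(x,y)$ be the least weight of a path from $x$ to $y$, and call the minimising path the *geodesic*. Put $f(x)=T(0,x)$ and $B(t)=\{x\in\mathbb Z^2:f(x)\le t\}$. Real arguments of $T$ are rounded to a nearest lattice point. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants that may change between uses.

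**Known estimates.** The limit $\mu(x)=\lim_k\mathbb E\,T(0,kx)/k$ is a norm with the symmetries of the lattice. Almost surely, $B(t)/t$ converges to its unit ball, the *limit shape* (Cox and Durrett, 1981). For lattice points $x$ with $|x|\ge2$ and all $s>0$,

$$\mu(x)\le\mathbb E\,T(0,x)\le\mu(x)+C|x|^{1/2}\log|x|,\tag{1}$$

$$\mathbb P\big(|T(0,x)-\mathbb E\,T(0,x)|\ge s\big)\le C\exp\big(-c\min\{s^2/|x|,\,s\}\big).\tag{2}$$

The first bound is due to Alexander (1997). The second is Proposition 8.3 of Talagrand (1995), extended to large $s$ by a Chernoff bound along one fixed path. In particular, $\operatorname{Var}T(0,x)\le C|x|$.

Call a region *$E$-accurate* if $|T(x,y)-\mu(y-x)|\le E$ for all $x,y$ in it. For fixed $\eta>0$, a ball of radius $CR$ is $R^{1/2+\eta}$-accurate except with probability smaller than any power of $R$. Well inside an $E$-accurate ball, a geodesic between points at distance $r\ge E$ stays within distance $Cr$ of them, since its first exit from that neighbourhood would take too long.

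**The explorer.** Let each pair of an archived cell and an action fire at rate one. The successive firings are the iterations of Section 3. By memorylessness, the archive has the law of $(B(t))_{t\ge0}$. The number $n$ of firings by time $t$ is a unit Poisson process evaluated at $4\int_0^t|B(s)|\,ds$, so $n\asymp t^3$ almost surely. Statements for all large $t$ therefore hold for all large $n$, with $\log n\sim3\log t$.

**Functionals.** A vector $v$ is *unit* if $\mu(v)=1$. A *functional* is a vector $p$ with $p\cdot x\le\mu(x)$ for all $x$. It *supports* at $x$ if equality holds there. A *corner* is a unit vector with two distinct supporting functionals. A *side* is a maximal nondegenerate segment of unit vectors. Unit vectors $v,w$ are *$\varepsilon$-linked* if some functional $p$ has $p\cdot v\ge1-\varepsilon$ and $p\cdot w\ge1-\varepsilon$.

The *excess* with respect to $p$ is

$$D_p(x,y)=T(x,y)-p\cdot(y-x).$$

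It obeys the triangle inequality and is additive along geodesics. By (1), its mean is nonnegative for lattice points.

### A.2 Machinery

**Lemma 1** (Confinement). *Let $p,p'$ be functionals, and let $\gamma$ be a geodesic from $x$ to $y$ whose vertex set is $E$-accurate. If $D_p(x,y)\le F$ and $D_{p'}(x,y)\le F$, then $|(p-p')\cdot(z-x)|\le F+2E$ for every $z\in\gamma$.*

*Proof.* Both $D_p(x,z)$ and $D_p(z,y)$ are at least $-E$, and their sum is at most $F$. Hence $D_p(x,z)\in[-E,F+E]$. The same holds for $p'$. Subtract. ∎

**Lemma 2** (Rescaling). *Fix $M$ edges and let $\beta=1+M^{-1/2}$. If dividing their weights by $\beta$ maps the event $G'$ into the event $G$, then $\mathbb P(G)\ge\mathbb P(G')^2/e$.*

*Proof.* The rescaled law has a density $\phi$ with $\mathbb E\phi^2=(\beta^2/(2\beta-1))^M\le\exp(M(\beta-1)^2)=e$. By Cauchy–Schwarz, $\mathbb P(G')\le\mathbb E[\phi\mathbf 1_G]\le(e\,\mathbb P(G))^{1/2}$. ∎

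### A.3 Theorem 1: no side between two corners

**Theorem 1** (restated). *There are $\alpha,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, let $u,v$ be unit, and let $p,p_u,p_v$ be functionals such that $p\cdot u$, $p\cdot v$, $p_u\cdot u$ and $p_v\cdot v$ are all at least $1-\varepsilon$. Then*

$$\min\{|u-v|,\ |p-p_u|,\ |p-p_v|\}<\varepsilon^\alpha.$$

*Proof.* Set

$$\kappa=10^{-4},\qquad\alpha=\kappa^2/8,\qquad\theta=\varepsilon^\alpha,\qquad S=\varepsilon^{-1/2},$$

so that $\theta^{-1}=S^{\kappa^2/4}$. Suppose that all three distances are at least $\theta$. We derive a contradiction for large $S$, uniformly in the vectors.

Both $p\cdot u$ and $p\cdot v$ lie in $[1-\varepsilon,1]$, and $|u-v|\ge\theta\gg\varepsilon$. So each of $u,v$ is at distance at least $c_0\theta$ from the line spanned by the other, for a constant $c_0>0$. Write $h(x)=\mathbb E\,D_p(0,x)\ge0$ for $x\in\mathbb Z^2$.

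**Step 1: the mean excess is small on a large parallelogram.** Let $S^{\kappa/2}\le X\le S$, so that $\theta^{-2}\le X^\kappa$, and let $w\in\{u,v\}$. Take two lattice points:

- $x$, with $\mu(x)\le3X$, at distance at least $c_0\theta X/2$ from the line $\mathbb Rw$;
- $y$, within distance $1$ of $\rho w$ for some $\rho\in[X^{1+\kappa},2X^{1+\kappa}]$.

We claim that

$$h(x+y)\le2h(x)+CX^{7\kappa}.\tag{3}$$

Put $m=\lceil X^{1-9\kappa}\rceil$, $E=X^{1-2\kappa}$ and $y^*=(m+1)y$. Then $|y^*|\asymp X^{2-8\kappa}$, so $\varepsilon|y^*|\le C$. Also $y^*$ is within $m+1\le E$ of $(m+1)\rho w$. Thus $\mu(y^*)$ exceeds each of $p\cdot y^*$ and $p_w\cdot y^*$ by at most $CE$. By (1), $h(y^*)\le CE$.

Work on the event that the ball of radius $C|y^*|$ about $0$ is $E$-accurate. It fails with probability smaller than any power of $X$. Let $\gamma$ be the geodesic from $0$ to $y^*$. Lemma 1 gives $|(p-p_w)\cdot z|\le CE$ on $\gamma$. Since $|p-p_w|\ge\theta$ and $|(p-p_w)\cdot w|\le\varepsilon$, the path $\gamma$ lies in the strip of half-width $CE/\theta=o(\theta X)$ about $\mathbb Rw$.

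For $1\le i\le m$, put $a_i=iy-\lfloor x/2\rfloor$ and $b_i=a_i+x$. These two points lie on opposite sides of the strip. The geodesic between them stays within $CX=o(\rho)$ of $iy$, so it cannot pass around an end of $\gamma$. By planarity it meets $\gamma$ at a vertex $z_i$. We have $f(z_i)=i\rho+O(X)$, so $z_1,\dots,z_m$ occur in this order along $\gamma$.

Cut $\gamma$ and these $m$ geodesics at the points $z_i$, and reconnect the pieces. This gives

$$T(0,b_1)+\sum_{i=1}^{m-1}T(a_i,b_{i+1})+T(a_m,y^*)\ \le\ T(0,y^*)+\sum_{i=1}^mT(a_i,b_i).$$

The two sides have the same total displacement, so the inequality also holds with $D_p$ in place of $T$. Take expectations. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, and the two end terms on the left have nonnegative means. Since $b_{i+1}-a_i=x+y$,

$$(m-1)h(x+y)\le h(y^*)+m\,h(x)+1.$$

As $E/m\le X^{7\kappa}$, this proves (3).

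Now iterate. Let $J$ be the least integer with $(1+\kappa)^{-J}\le\kappa$, and put $X_j=S^{(1+\kappa)^{j-J}}$ for $0\le j\le J$. Start from a lattice point $x_0$ nearest to $X_0u$, for which $h(x_0)\le CS^\kappa$. Set $x_{j+1}=x_j+y$, where $y$ is any vector allowed in (3) at scale $X_j$, and $w$ alternates $v,u,v,\dots$

Because $\theta X_j^\kappa\to\infty$, the point $x_{j+1}$ satisfies the hypotheses of (3) at scale $X_{j+1}$ for the other direction. Since $J$ is a constant, $h(x_J)\le CS^{7\kappa}$.

Fix $x_{J-2}$ and vary the last two choices of $y$. The resulting points $x_J$ include every lattice point of a parallelogram $\Pi$ with sides $X_{J-1}w$ and $Sw'$, where $\{w,w'\}=\{u,v\}$. Hence

$$h\le CS^{7\kappa}\quad\text{on }\Pi\cap\mathbb Z^2.\tag{4}$$

This parallelogram lies within $CS$ of the origin. Its area is at least $c\theta S^{2-\kappa}$ and its width is at least $c\theta S^{1-\kappa}$.

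**Step 2: shortcuts must be very rare.** Put $\ell=S^{1/100}$ and $g=\ell^{1/10}=S^{10\kappa}$. For a lattice point $z$, let $G_z$ be the event that some path from $0$ to $z$ inside $\{\mu\le2\ell\}$ has weight at most $p\cdot z-g$. We claim that

$$q:=\mathbb P(G_z)\le\ell^{-50}.\tag{5}$$

Let $o$ be the centre of $\Pi$, and let $b$ be a lattice point nearest to $z+2o$. Consider the concentric copy of $\Pi$ of half the size. It contains $M\ge c\theta S^{2-\kappa}/\ell^2$ lattice points $a$ for which the balls $a+\{\mu\le2\ell\}$ are disjoint. For each of them, both $a$ and $b-z-a$ lie in $\Pi$. The indicators $I_a$ of the corresponding translates of $G_z$ are independent.

When $I_a=1$, the triangle inequality gives

$$D_p(0,b)\le D_p(0,a)-g+D_p(a+z,b).$$

The variable $I_a$ is decreasing in the weights, and excesses are increasing. Harris's inequality and (4) therefore give

$$\mathbb E[I_aD_p(0,b)]\le q\,\big(h(a)+h(b-z-a)-g\big)\le-qg/2.$$

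Since $h(b)\ge0$, it follows that $\operatorname{Cov}(I_a,T(0,b))\le-qg/2$. By Bessel's inequality for the orthogonal variables $I_a-q$,

$$CS\ \ge\ \operatorname{Var}T(0,b)\ \ge\ Mqg^2/4.$$

Thus $q\le C\ell^2S^{\kappa-1}/\theta\le S^{-1/2}$, which is (5).

**Step 3: shortcuts are not that rare.** Let $\gamma$ now be the geodesic from $0$ to a lattice point nearest to $\ell^3u$. With probability at least $1/2$, all of the following hold in a ball of radius $C\ell^3$:

- $\gamma$ stays in the ball, and its excesses with respect to $p$ and $p_u$ are at most $\ell^{1.8}$;
- $|T(x,y)-\mu(y-x)|\le\ell^{0.6}$ whenever $\mu(y-x)\le4\ell$;
- no translate of any $G_z$ occurs.

The first two follow from (1) and (2). The third follows from (5), because there are at most $C\ell^8$ pairs of a starting point and a displacement.

Cut $\gamma$ each time it first reaches $\mu$-distance at least $\ell$ from the previous cut. This gives at least $c\ell^2$ pieces. Every piece has $D_p\ge-g$ and $D_{p_u}\ge-\ell^{0.6}$, and each kind of excess sums to at most $\ell^{1.8}$. Apply Markov's inequality to $D_p+g$ and to $D_{p_u}+\ell^{0.6}$. Fewer than a quarter of the pieces have $D_p>4g$, and fewer than a quarter have $D_{p_u}>4\ell^{0.6}$.

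Choose a piece, other than the last, with neither property. Its displacement $z$ satisfies $p\cdot z\ge\ell-\ell^{0.6}-4g\ge\ell/2$. By Lemma 1, once its start is moved to $0$, the piece lies in

$$U=\{x:\ \mu(x)\le2\ell,\ |(p-p_u)\cdot x|\le6\ell^{0.6}\}.$$

This set contains $M'\le C\ell^{1.6}/\theta$ edges.

A union bound over starting points and displacements now gives a deterministic $z$, with $p\cdot z\ge\ell/2$, such that the event

$$G'=\{\text{some path from }0\text{ to }z\text{ in }U\text{ has weight at most }p\cdot z+4g\}$$

has probability at least $c\ell^{-8}$. Divide the weights in $U$ by $1+M'^{-1/2}$. On $G'$, the new weight of that path is at most

$$p\cdot z+4g-c\,\theta^{1/2}\ell^{0.2}\ \le\ p\cdot z-g.$$

Lemma 2 gives $\mathbb P(G_z)\ge c\ell^{-16}$, which contradicts (5). ∎

Letting $\varepsilon\to0$ shows in particular that no side of the limit shape has a corner at both ends.

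### A.4 Theorem 2: radial growth

We first show that a chain of rapidly improving links cannot turn far, however long it is.

**Lemma 3** (Bounded turning). *There are $\delta,c_1\in(0,1)$ with the following property. Let $v_0,\dots,v_K$ be unit vectors such that $v_k$ and $v_{k+1}$ are $\delta^{(5/4)^k}$-linked for each $k$. Then every functional $p$ with $p\cdot v_0\ge1-\delta$ satisfies $p\cdot v_K\ge c_1$.*

*Proof.* **Shortening a chain.** Let consecutive members of $w_0,w_1,w_2,w_3$ be $\varepsilon$-linked by functionals $p_1,p_2,p_3$, with $\varepsilon$ small. By Theorem 1, one of

$$|w_1-w_2|,\qquad|p_1-p_2|,\qquad|p_2-p_3|$$

is less than $\varepsilon^\alpha$. In the first two cases, $p_1$ links $w_0$ to $w_2$ with error at most $C\varepsilon^\alpha\le\varepsilon^{\alpha/2}$. In the third case, $p_3$ links $w_1$ to $w_3$ with that error. Applying this to disjoint triples of links replaces a chain of $s$ links of error $\varepsilon$ by a chain with the same ends and at most $(2s+2)/3$ links of error $\varepsilon^{\alpha/2}$.

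Write $\varepsilon_k=\delta^{(5/4)^k}$, and fix $j$ with $(5/4)^j\ge2/\alpha$, so that $\varepsilon_{k+j}^{\alpha/2}\le\varepsilon_k$. We claim that, whenever $ij\le K$, the vector $v_{ij}$ is joined to $v_K$ by at most $3j+2$ links of error $\varepsilon_{ij}$.

This is clear for the largest $i$. Given the claim for $i+1$, shorten that chain to at most $2j+2$ links of error $\varepsilon_{ij}$. Then prepend the $j$ original links from $v_{ij}$ to $v_{(i+1)j}$. This proves the claim by downward induction.

Take $i=0$ and shorten a bounded number of further times. Then $v_0$ is joined to $v_K$ by at most two links, whose error tends to $0$ with $\delta$, uniformly in $K$.

**Passing to the limit.** If the lemma fails, compactness gives unit vectors $v,w_1,w$ and functionals $p,p_1,p_2$ such that:

- $p$ supports at $v$;
- $p_1$ supports at $v$ and $w_1$;
- $p_2$ supports at $w_1$ and $w$;
- $p\cdot w\le0$.

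By Theorem 1, either $v=w_1$, or $p=p_1$, or $p_1=p_2$. In each case there is a unit vector $u\in\{v,w_1\}$ at which both $p$ and $p_2$ support. Since $p\cdot w\le0$, we have $p\ne p_2$ and $u\ne w$. So $u$ is a corner, and the segment $[u,w]$ lies in a side that ends at $u$.

Suppose that an interior point of this segment lay on an axis or a diagonal. The side would then be invariant under reflection in that line, and both of its ends would be corners. This is excluded, so $u$ and $w$ lie in one closed octant. Their angle is at most $\pi/4$.

Let $u^\perp$ be $u$ rotated by $\pi/2$, which is also a unit vector. From $|p\cdot u^\perp|\le1=p\cdot u$, the angle between $p$ and $u$ is at most $\pi/4$. Equality would make the segment from $u$ to one of $\pm u^\perp$ consist of unit vectors. The limit shape would then be a square, which is also excluded. Hence the angle between $p$ and $w$ is less than $\pi/2$, contradicting $p\cdot w\le0$. ∎

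For an integer $N$, put

$$\Lambda=\log N,\qquad E(R)=C_0\,\Lambda^{1/3}\max\{R,\Lambda\}^{2/3}.$$

Let $\mathcal G_N$ be the event that

$$|T(x,y)-\mu(y-x)|\le E(\mu(y-x))\quad\text{for all }x,y\in\mathbb R^2\text{ with }\mu(x),\mu(y)\le10N.$$

By (1), (2) and a union bound, we can fix $C_0$ so that $\mathbb P(\mathcal G_N)\ge1-N^{-2}$ for large $N$. On $\mathcal G_N$, we have $B(N)\subset\{\mu\le2N\}$, and geodesics from $0$ to points of $\{\mu\le3N\}$ stay in $\{\mu\le10N\}$.

**Theorem 2** (restated). *There are $c,C>0$ such that, for large $N$, on $\mathcal G_N$,*

$$f(y)-f(\lambda y)\ \ge\ c(1-\lambda)\mu(y)-C\log N\tag{6}$$

*for every $y\in\mathbb R^2$ with $\mu(y)\le3N$ and every $\lambda\in[0,1]$.*

*Proof.* Take $\delta$ and $c_1$ from Lemma 3, and put $M=2+8/c_1$. For a large constant $Q$, define the scales $R_k=\Lambda\,Q^{(5/4)^k}$. Let $MR_0<\mu(y)\le3N$, and put $w=y/\mu(y)$.

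**A chain of directions.** Set $y_0=y$, and follow the geodesic from $0$ to $y$ backwards. While $\mu(y_k)>MR_k$, let $y_{k+1}$ be the first vertex met after $y_k$ at $\mu$-distance at least $R_k$ from it. At the first index $K\ge1$ with $\mu(y_K)\le MR_K$, put $y_{K+1}=0$. Write $y_k-y_{k+1}=r_kv_k$, with $v_k$ unit. Then

$$R_k\le r_k\le R_k+C\quad(k<K),\qquad(M-2)R_{K-1}\le r_K\le MR_K.$$

In particular, the $r_k$ are increasing.

Fix $k<K$. Passage times add along the geodesic, so on $\mathcal G_N$,

$$\mu(r_kv_k+r_{k+1}v_{k+1})\ge r_k+r_{k+1}-3E(2MR_{k+1}).$$

A functional supporting at $r_kv_k+r_{k+1}v_{k+1}$ therefore links $v_k$ and $v_{k+1}$ with error at most

$$3E(2MR_{k+1})/R_k=3C_0(2M)^{2/3}\,Q^{-(5/4)^k/6}.$$

For large $Q$, this is at most $\delta^{(5/4)^k}$ for every $k$.

Also $\mu(y-y_K)\le2R_{K-1}$, which gives $\mu(v_K-w)\le4/(M-2)=c_1/2$. By Lemma 3, every functional $p$ with $p\cdot v_0\ge1-\delta$ satisfies $p\cdot w\ge c_1/2$.

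**One step along the ray.** Put $r=\delta R_0/2$, and let $p$ support at $r_0v_0-rw$. Then $p\cdot(r_0v_0-rw)\ge r_0-r$, so $p\cdot v_0\ge1-2r/r_0\ge1-\delta$. Consequently $\mu(r_0v_0-rw)\le r_0-c_1r/2$.

The point $y_1$ lies on the geodesic to $y$, and $(y-rw)-y_1=r_0v_0-rw$. Hence

$$f(y)\ge f(y_1)+r_0-E(2R_0),\qquad f(y-rw)\le f(y_1)+r_0-c_1r/2+E(2R_0).$$

Here $r=\delta Q\Lambda/2$, while $E(2R_0)=C_0(2Q)^{2/3}\Lambda$. For large $Q$ we obtain

$$f(y)-f(y-rw)\ge c_1r/4.$$

Repeat this step towards the origin, stopping within $r$ of $\lambda y$ or on entering $\{\mu\le MR_0\}$. The remaining distance to $\lambda y$ is $O(\Lambda)$, and on $\mathcal G_N$ it changes $f$ by $O(\Lambda)$. The same remark covers the case $\mu(y)\le MR_0$. This proves (6). ∎

### A.5 Theorem 3: the noise floor

Write $\mathcal K_t=\mathcal K(B(t))$, and let $\mathcal K_t^\rho$ be its closed Euclidean $\rho$-neighbourhood.

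**Theorem 3** (restated). *There are $c,C>0$ such that, almost surely, for all sufficiently large real $t$:*

1. *every hole of $B(t)$ has diameter at most $C\log t$ and is contained in $B(t+C\log t)$;*
2. *for every $\rho\ge0$, the map $H_1(\mathcal K_t^\rho)\to H_1(\mathcal K_t^{\rho+C\log t})$ induced by inclusion is zero;*
3. *some hole of $B(t)$ contains a lattice square of side at least $c\log t$.*

*Thus the largest inradius, the largest diameter and the longest $H_1$ bar are $\Theta(\log t)$, and the largest area is $\Theta(\log^2t)$.*

*Proof.* By Borel–Cantelli, $\mathcal G_N$ holds for all large $N$. For parts 1 and 2, take $N=\lceil t\rceil$.

**Part 1.** A hole $H$ is surrounded by a circuit of vertices of $B(t)$ in which consecutive vertices are horizontal, vertical or diagonal neighbours. For each consecutive pair $b,b'$, form a loop from three pieces: the geodesic from $0$ to $b$, the segment $bb'$, and the geodesic from $b'$ to $0$. All vertices of these loops lie in $B(t)$, so no loop meets a vertex or an edge of $H$. Each winding number is therefore constant on $H$. The loops sum to the circuit, so one of them winds around all of $H$. Fix that loop.

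Let $x\in H$. The ray from $x$ pointing away from the origin meets the loop at a point $x'$. This point is within distance $1$ of a vertex $z$ on one of the two geodesics, say the one to $b$. On $\mathcal G_N$ we have $|f(x')-f(z)|\le C\Lambda$. So (6) gives

$$t\ \ge\ f(z)\ \ge\ f(x)+c\,\mu(x'-x)-C\Lambda,\qquad\text{where }f(x)>t.$$

It follows that

$$f(x)\le t+C\Lambda,\qquad\mu(x'-x)\le C\Lambda,\qquad f(z)\ge t-C\Lambda.$$

The last inequality gives $T(z,b)=f(b)-f(z)\le C\Lambda$, and so $\mu(b-z)\le C\Lambda$ on $\mathcal G_N$. Since $b$ and $b'$ are neighbours, every point of $H$ lies within $C\Lambda$ of $b$.

**Part 2.** Let $Z=\{\lambda y:y\in\mathcal K_t,\ 0\le\lambda\le1\}$. For $y\in\mathcal K_t$ we have $f(y)\le t+C\Lambda$. By (6), either $\lambda y$ is within $C\Lambda$ of $y$, or $f(\lambda y)\le t$. Thus $Z\subset\mathcal K_t^{C\Lambda}$, and

$$\mathcal K_t^\rho\subset Z^\rho\subset\mathcal K_t^{\rho+C\Lambda}.$$

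The set $Z^\rho$ is star-shaped about $0$, so the inclusion factors through a contractible space.

**Part 3.** Let $s$ be a large integer. Put $\eta=10^{-3}$ and $r=\lfloor c_2\log s\rfloor$, for a small constant $c_2>0$. Choose $\lfloor\sqrt s\rfloor$ disjoint horizontal bands of $4r+1$ rows each, all within $C\sqrt s\log s$ of the horizontal axis. By the shape theorem, $B(s)$ meets every band for all large $s$.

In each band, slide a square of side $4r$ in from the right, and stop just before it meets $B(s)$. The square is then disjoint from $B(s)$, and some edge in the band joins $B(s)$ to its boundary. Given $B(s)$, the residual weights of the edges with an endpoint outside $B(s)$ are independent exponentials of mean one, and they determine the later growth.

Call a square *good* if both of the following hold:

- the joining edge and the $16r$ boundary edges each have residual weight at most $\eta$;
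- every self-avoiding path of $r$ interior edges that starts on the boundary has weight more than $18\eta r$.

The two conditions involve disjoint sets of edges. The second fails with probability at most

$$16r\cdot4^r\,\frac{(18\eta r)^r}{r!}\le16r\,(72e\eta)^r\le\frac12.$$

So a square is good with conditional probability at least $\frac12(1-e^{-\eta})^{16r+1}$, which exceeds $s^{-1/4}$ if $c_2$ is small. The squares are conditionally independent. By Borel–Cantelli, a good square exists for all large $s$.

The boundary of a good square is archived by time $s+17\eta r$. The concentric square of side $2r$ is still untouched at time $s+18\eta r$. Throughout $[s+17\eta r,\ s+18\eta r]$, it therefore lies in a hole. These intervals cover all large $t$, and $r\asymp\log t$ on each of them.

Finally, the boundary circuit winds around the centre of the square. Its class survives every thickening by less than $r$, which gives a bar of length at least $c\log t$. ∎

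### A.6 What is not claimed

The theorems concern uniform selection and one-step rollouts in the obstacle-free plane. They do not cover Go-Explore's count and neighbour terms, longer rollouts, or an archive shaped by TopoExplore's own bonus. They say nothing about holes that form where fronts meet behind a real obstacle, so a long bar is evidence against an empty world but need not locate the obstacle.

The constants are not explicit, and we do not show that the longest bar divided by $\log t$ converges. The crossing argument in Theorem 1 and the loop argument in Theorem 3 both use planarity. Theorem 1 does not establish uniform curvature of the limit shape.
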